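# How Much Data Can Be Deleted? A Sharp $d^{3/2}$ Law for Regression with Noisy SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data can be deleted at no cost if the model trained on what remains cannot be told apart from the model trained on everything. Xia, Wang and Cheng posed this problem for one point and one step of noisy SGD in linear regression. We solve it for any number of points and steps, allowing the surviving points to be reweighted. In dimension $d$, at signal-to-noise ratio $R$, the worst-case number of points that must be kept so that no test has advantage above $\varepsilon$ at any training time is
$$\Theta\big(\min\{d^2,\ d^{3/2}/\varepsilon+d\log^2(2+R)\}\big).$$
The bound does not depend on the size or conditioning of the dataset. It requires the deleted set to be random, since every deterministic rule needs $\Theta(d^2)$ points. The exponent $3/2$ persists for logistic regression and all other smooth convex generalized linear models. There, $\tilde O(T^2d^{3/2}/\varepsilon)$ points reproduce the law of the entire $T$-step trajectory, however small the noise.

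## 1 INTRODUCTION

Large training sets are expensive to store and to train on, and every stored record is a privacy liability. Data deletion aims to remove the records that a model does not need. The strongest way to say that they were not needed is statistical: no test applied to the trained model should notice that they are gone.

Xia, Wang and Cheng (2024) proposed this criterion for noisy stochastic gradient descent (SGD). They searched for one *perfect deleted point* in one step of linear regression, and left the whole training process and general regression open. The question behind their work is the following.

> *How small can a training set be made before the trained model reveals that anything was deleted?*

For linear regression in dimension $d$, Carathéodory's theorem gives $d(d+3)/2$ weighted points with exactly the same gradients as the full dataset. One might expect this to be optimal, because the trained model is Gaussian and its covariance has about $d^2/2$ entries. We show that it is optimal for deterministic deletion only. With a suitable random choice, the first-order error in the covariance averages out, and order $d^{3/2}$ points suffice.

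Sections 2 and 3 review related work and state the problem. Section 4 gives the main theorems and the deletion algorithm. Section 5 explains why each term of the bound is necessary, and Section 6 concludes. Proofs are in the appendices.

**Our Contributions:**

1. Determine, up to absolute constants, how many weighted points noisy SGD needs for linear regression, uniformly over all training times (Theorem 1).
2. Prove a polynomial separation between random and deterministic deletion (Theorem 1).
3. Extend the exponent $3/2$ to general smooth convex regression, against an adversary who sees every iterate (Theorem 2).
4. Show that $\Theta(\min\{d^2,d\log^2(1/\delta)\})$ points are necessary and sufficient to reproduce the noiseless training path to accuracy $\delta$ (Theorem 3).

## 2 RELATED LITERATURE

**Noisy gradient descent.** Gaussian gradient noise is the basis of DP-SGD (Abadi et al., 2016). Das, Nagaraj and Raj (2023) showed that it masks the error of *fresh* minibatches beyond first order. Here one subset is drawn and reused at every step, so the errors are dependent.

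**Data deletion.** For least squares, $2d$ weighted points preserve the optimal loss (Hanneke et al., 2025), and $O(d^2)$ preserve the loss function exactly (Maalouf, Jubran and Feldman, 2019). Spectral sparsification preserves it within a factor $1\pm\delta$ using $O(d/\delta^2)$ points (Batson, Spielman and Srivastava, 2012). Mirzasoleiman, Bilmes and Leskovec (2020) select data by matching gradients.

The closest criterion to ours is that of Inane et al. (2026). They compare the two output distributions in KL divergence and bound it, for a given subset, by the gradient mismatch along training. By Theorem 1, no analysis that conditions on the subset can go below order $d^2$ in the worst case.

**Sparsification.** Our algorithm adapts the Gaussian projection method of Rothvoss (2017) and Reis and Rothvoss (2020, 2022). Jambulapati, Reis and Tian (2024) combined it with linear constraints. We additionally need its output to be centered and subgaussian. The exponent $3/2$ appeared earlier for random sparsifiers that preserve spanning-tree distributions (Durfee et al., 2017, building on Janson, 1994). The $\log^2$ term has its origin in rational approximation (Newman, 1964; Beckermann and Townsend, 2017).

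**Membership inference attack.** Following Xia, Wang and Cheng, we measure a test by its advantage (Yeom et al., 2018). The largest advantage of any test is the total variation distance TV. Our upper bounds use the classical second-moment method for mixtures. They also use a standard bound on posterior means by mutual information, which Du et al. (2026) recently applied to another detection problem.

We will use two published results. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants that may change from line to line.

**Lemma 1** (Gaussian measure of the operator norm ball; Reis and Rothvoss, 2020; Jambulapati, Reis and Tian, 2024, Section 4). *There is an absolute constant $C_0$ with the following property. If $A_1,\dots,A_N$ are positive semidefinite $d\times d$ matrices with $\sum_iA_i\preceq I$, $N\ge C_0d$, and $g\sim\mathcal N(0,I_N)$, then*
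$$\Pr\Big[\Big\|\sum_ig_iA_i\Big\|\le C_0\sqrt{d/N}\Big]\ge e^{-C_0N}.$$

**Lemma 2** (Distance between Gaussians; Devroye, Mehrabian and Reddad, 2018). *For positive definite $\Sigma,\Sigma'$,*
$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\ge\tfrac1{100}\min\big\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F\big\}.$$

## 3 PROBLEM SETUP

### 3.1 Perfect deletion problem

The original dataset is $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$, and point $i$ has loss $\phi_i(\langle x_i,w\rangle)$. A *deleted dataset* is a weight vector $p\in[0,\infty)^n$, where $p_i=0$ means that point $i$ is deleted. As in Xia, Wang and Cheng, noisy SGD is the iteration
$$w^p_{t+1}=w^p_t-\gamma\big(\nabla L(w^p_t;p)+\eta_t\big),\qquad L(w;p)=\frac1n\sum_ip_i\,\phi_i(\langle x_i,w\rangle),$$
from a fixed $w_0$, with independent $\eta_t\sim\mathcal N(0,\sigma^2I)$. We write $w_t$ for the original run, in which $p=\mathbf 1$.

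**Definition 1** (Perfect deletion). A *deletion rule of size $k$* is a random vector $p$ with at most $k$ nonzero entries, drawn once and independently of the training noise. Its law may depend on the dataset, $w_0$, $\gamma$ and $\sigma$. Its advantage at time $t$ is
$$\mathrm{Adv}_t=\mathrm{TV}\big(\mathrm{Law}(w_t^p),\mathrm{Law}(w_t)\big).$$
The rule is *$\varepsilon$-perfect* if $\mathrm{Adv}_t\le\varepsilon$ for all $t\ge0$.

Thus the adversary knows the dataset and the rule, but not the draw of $p$.

Some reweighting is unavoidable. Take the square loss with $d=1$, zero labels, $w_0=0$, one nonzero feature $x_1$, and $2\gamma x_1^2=n$. Averaging the loss over any $k\le n/2$ points at least doubles the variance of $w_2$. So equal weights admit no bound independent of $n$.

### 3.2 Assumptions

1. The step size satisfies $2\gamma S_{xx}\preceq I$, where $S_{xx}=\frac1n\sum_ix_ix_i^\top$. For the square loss, this says that $\gamma$ is at most the inverse smoothness constant.
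2. In *linear regression*, $\phi_i(u)=(y_i-u)^2$.
3. In *general regression*, each $\phi_i$ is convex with a 2-Lipschitz derivative. This includes the logistic and Huber losses.

Nothing else is assumed about the data.

## 4 KEY THEORETICAL RESULTS

### 4.1 Notations

Put
$$s=\gamma\sigma,\qquad a_i=\sqrt{2\gamma/n}\,x_i,\qquad H_p=\sum_ip_ia_ia_i^\top,\qquad H=H_{\mathbf 1}\preceq I.$$
For linear regression, let $w^*$ be the minimizer of $L(\cdot\,;\mathbf 1)$ nearest to $w_0$, and let $v=w^*-w_0$. Given $p$,
$$w_t^p\sim\mathcal N\big(m_t(p),\,s^2c_t(H_p)\big),\qquad c_t(\lambda)=\sum_{j=0}^{t-1}(1-\lambda)^{2j},$$
where $m_t(p)$ is the noiseless iterate. We write $m_t=m_t(\mathbf 1)$. If $\nabla L(w^*;p)=0$, then
$$m_t(p)=w^*-(I-H_p)^tv.\tag{1}$$

**Definition 2** (Signal-to-noise ratio and deletion size). The signal-to-noise ratio of a linear regression instance is $\|v\|/s$. Let $K(d,R,\varepsilon)$ be the least $k$ such that every instance in dimension $d$ with ratio at most $R$, and with any $n$, has an $\varepsilon$-perfect rule of size $k$. Define $K_{\rm det}$ in the same way for deterministic rules.

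**Theorem 1** (Size of a perfect deleted dataset). *There is an absolute constant $\varepsilon_0>0$ such that for all $d\ge1$, $R\ge0$ and $0<\varepsilon\le\varepsilon_0$,*
$$K(d,R,\varepsilon)=\Theta\Big(\min\Big\{d^2,\ \frac{d^{3/2}}{\varepsilon}+d\log^2(2+R)\Big\}\Big),\qquad K_{\rm det}(d,R,\varepsilon)=\Theta(d^2).$$
*The implied constants are absolute.*

*Proof.* See Appendix B.4. ∎

For fixed $\varepsilon$, the answer is $\Theta(d^{3/2})$ until the ratio $R$ exceeds $\exp(d^{1/4})$.

### 4.2 Strategy to find a perfect deleted dataset

We preserve the mean of the model by exact linear constraints, and hide the change in its covariance by randomness. Algorithm 1 does both. Its absolute constants $A,\Lambda,c_1$ are fixed in Appendix A.1.

---
**Algorithm 1: Balanced Deletion**

**Input:** $u_1,\dots,u_n\in\mathbb R^d$ with $\sum_iu_iu_i^\top\preceq I$, constraints $\zeta_1,\dots,\zeta_n\in\mathbb R^m$, size $k$.

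Start from $p=\mathbf 1$. While the number $N$ of surviving points exceeds $k$:

1. Pair up the $2\lfloor N/4\rfloor$ survivors with the smallest $p_i\|u_i\|^2$.
2. Let $W$ be the space of $b\in\mathbb R^N$ that vanish outside the pairs, take opposite values on each pair, and satisfy $\sum_ib_ip_i\zeta_i=0$.
3. Let $\mathcal K=\{b:\|\sum_ib_ip_iu_iu_i^\top\|\le2C_0\sqrt{d/N}\}$.
4. Draw $g\sim\mathcal N(0,I_N)$, and let $b$ be the Euclidean projection of $\Lambda g$ onto $A\mathcal K\cap W\cap[-1,1]^N$. Redraw until at least $c_1N$ coordinates of $b$ are $\pm1$.
5. Set $p_i\leftarrow p_i(1+b_i)$.

**Output:** $p$.

---

There are $O(\log n)$ rounds, each using at most two convex projections in expectation.

**Lemma 3** (Balanced deletion). *There is an absolute constant $C_1$ such that, for $k\ge C_1(d+m)$, Algorithm 1 returns a bounded random $p\ge0$ with at most $k$ nonzero entries and the following properties.*

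1. *$\sum_i(p_i-1)\zeta_i=0$.*
2. *$\|\sum_i(p_i-1)u_iu_i^\top\|\le C\sqrt{d/k}\le1/10$.*
3. *For every matrix $B$ and all real $\theta_i$ with $|\theta_i|\le\|u_i\|\,\|Bu_i\|$,*
$$\mathbb E\exp\Big(\sum_i(p_i-1)\theta_i\Big)\le\exp\big(Cd\|B\|_F^2/k\big).$$

*Proof.* See Appendix A.1. ∎

In Lemmas 4–6 we take $H$ to be invertible. This loses nothing, because on $\ker H$ both runs are the same random walk, independent of everything else. Put
$$u_i=H^{-1/2}a_i,\qquad E=\sum_i(p_i-1)u_iu_i^\top,\qquad\text{so that}\quad H_p=H+H^{1/2}EH^{1/2}.$$

**Lemma 4** (Mean of the deleted run). *For $0<\delta\le1/2$ there is a subspace $V$ of dimension at most $C\log^2(1/\delta)$ with the following property. If $\|E\|\le1/10$ and*
$$\nabla L(w^*;p)=0,\qquad(H_p-H)V=0,\tag{2}$$
*then $\|(H+I/t)^{1/2}(m_t(p)-m_t)\|\le C\delta\|v\|$ for all $t\ge1$.*

*Proof.* See Appendix A.2. ∎

**Lemma 5** (Covariance of the deleted run). *For each $t\ge1$ there is a linear map $\mathcal L_t$ on symmetric matrices, of norm at most $C$ for both the operator and Frobenius norms, such that whenever $\|E\|\le1/10$,*
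$$\big\|c_t(H)^{-1/2}c_t(H_p)\,c_t(H)^{-1/2}-I-\mathcal L_t(E)\big\|\le C\|E\|^2.$$

*Proof.* See Appendix A.3. ∎

For a fixed $p$, the linear term can have Frobenius norm of order $d/\sqrt k$, which is visible until $k\approx d^2$. The next lemma shows that averaging over $p$ reduces its effect to $d^{3/2}/k$.

**Lemma 6** (Advantage of balanced deletion). *Run Algorithm 1 with these $u_i$, the constraints (2), and $k\ge C(d^{3/2}+d\log^2(1/\delta))$. If $\|v\|/s\le R$, then*
$$\sup_t\mathrm{Adv}_t\le C\big(\delta R+d^{3/2}/k\big).$$

*Proof.* See Appendix A.4. ∎

### 4.3 General regression and the whole training process

In general regression the iterates are not Gaussian, and the loss need not have a finite-dimensional sufficient statistic. The exponent $3/2$ still holds.

**Theorem 2** (Deletion for general regression). *For every general regression instance, every $\sigma>0$, $T\ge1$ and $0<\varepsilon<1$, there is a deletion rule of size*
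$$O\Big(\frac{T^2d^{3/2}}{\varepsilon}\log\frac{2Td}{\varepsilon}\Big)$$
*for which the laws of $(w_1^p,\dots,w_T^p)$ and $(w_1,\dots,w_T)$ are within $\varepsilon$ in total variation.*

*Proof.* See Appendix A.6. ∎

The size does not depend on $n$, on $\sigma$, or on the magnitude of the gradients. The rule matches gradients exactly along independent pilot runs, and the following lemma hides the remaining error.

**Lemma 7** (A hidden drift is hard to detect). *Let $\xi_t$ be independent standard Gaussian vectors in $\mathbb R^d$, independent of a random variable $p$. From a fixed $X_0$, let*
$$X_{t+1}=F(X_t)+s\big(h_t(p,X_t)+\xi_t\big).$$
*Suppose that each $h_t$ is bounded and that $\mathbb E_p\,e^{\langle y,h_t(p,w)\rangle}\le e^{\beta\|y\|^2/2}$ for all fixed $t,w,y$. If $T\beta\le1/4$, then the law of $(X_1,\dots,X_T)$ is within $\sqrt d\,T\beta$ in total variation of its law when $h=0$.*

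*Proof.* See Appendix A.5. ∎

## 5 MAIN INSIGHTS

### 5.1 Two steps of noise limit deletion

Both lower bounds below use instances with $v=0$ and concern only the second iterate.

**Lemma 8** (Lower bound for random deletion). *For $\varepsilon\le\varepsilon_0$ and every $d$, there is a linear regression instance with $v=0$ on which every rule with $\mathrm{Adv}_2\le\varepsilon$ has size at least $c\min\{d^2,d^{3/2}/\varepsilon\}$.*

*Proof.* See Appendix B.1. ∎

The test simply thresholds $\|w_2\|$. The lemma also shows that the exponent of $d$ in Theorem 2 is optimal.

**Lemma 9** (Lower bound for deterministic deletion). *For every $d$, there is a linear regression instance with $v=0$ on which every fixed $p$ with $\mathrm{Adv}_2\le1/500$ has at least $(d/160)^2$ nonzero entries.*

*Proof.* See Appendix B.2. ∎

So no deterministic scoring or greedy method improves on Carathéodory's bound by more than a constant factor in the worst case.

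### 5.2 Relation of noise level and dataset size

**Lemma 10** (A training path that needs many points). *There is an absolute constant $C_2$ with the following property. Let $M$ be a multiple of $4$ with $8\le M\le d/2$, and put $Q=e^{C_2\sqrt M}$. There are times $t_1,\dots,t_M\le Q-1$ and a linear regression instance in dimension $d$, with any prescribed $\|v\|>0$, such that:*

1. *The nonzero eigenvalues of $H$ are at least $e^{-2\sqrt M}$.*
2. *If $\|m_t(p)-m_t\|\le\|v\|/Q$ at both $t=t_j$ and $t=t_j+1$, for at least $M/2$ values of $j$, then $p$ has at least $dM/32$ nonzero entries.*

*Proof.* See Appendix B.3. ∎

This lemma supplies the $\log^2$ term of Theorem 1. It also settles the noiseless problem.

**Theorem 3** (Deletion without noise). *For $0<\delta\le1/2$, the worst-case number of weighted points needed to guarantee*
$$\sup_{t\ge0}\ \frac1n\sum_i\langle x_i,m_t(p)-m_t\rangle^2\le\frac{\delta^2\|w^*-w_0\|^2}{2\gamma}$$
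*in linear regression is $\Theta(\min\{d^2,\ d\log^2(1/\delta)\})$.*

*Proof.* See Appendix B.4. ∎

With $k$ points, the error along the whole path therefore decays like $e^{-c\sqrt{k/d}}$. The accuracy of a spectral sparsifier of the same size is $\sqrt{d/k}$.

## 6 CONCLUSION

We have determined, up to absolute constants, how much data noisy SGD for linear regression can lose without detection. Over a wide range of noise levels, order $d^{3/2}$ weighted points must remain, and reaching this size requires randomness. The same exponent holds for general smooth convex regression.

Two questions remain. Theorem 1 concerns one released iterate, and we do not know the optimal dependence on $T$ when all iterates are released as in Theorem 2. Also, computing our rule costs more than training once, so a fast implementation would be valuable.

## A Proofs for Section 4

### A.1 Proof of Lemma 3

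We maintain the invariant $\sum_ip_iu_iu_i^\top\preceq2I$. By Lemma 1, $\mathcal K$ then has Gaussian measure at least $e^{-C_0N}$. For $C_1$ large, $N$ is large and $\dim W\ge\lfloor N/4\rfloor-m\ge N/8$.

**A draw succeeds with probability at least $1/2$.** This argument follows Reis and Rothvoss (2022). Choose an absolute constant $\rho$ such that $\mathcal K'=\mathcal K\cap\{\|b\|\le\rho\sqrt N\}$ has Gaussian measure at least $e^{-C_0N}/2$.

For an index set $S$ with $|S|\le N/16$, let $W_S=\{b\in W:b_S=0\}$. It has dimension at least $N/16$. A central section of a symmetric convex set has at least the Gaussian measure of the set, by log-concavity. So $\mathcal K'\cap W_S$ has volume at least $e^{-C_0N}/2$ in $W_S$. By Urysohn's inequality, the function
$$\omega_S(g)=\max\{\langle g,y\rangle:y\in\mathcal K'\cap W_S\}$$
has mean at least $2aN$ for an absolute constant $a>0$. It is $\rho\sqrt N$-Lipschitz, so $\Pr[\omega_S<aN]\le e^{-a^2N/2\rho^2}$.

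Choose $c_1\le1/16$ small enough for a union bound over $|S|\le c_1N$. Then, with probability at least $1/2$, we have $\omega_S(g)\ge aN$ for all such $S$, and also $\|g\|_1\le4N$.

Set $A=6/a$ and $\Lambda=A^2\rho^2$. The projection $b$ maximizes $\Psi(b)=\Lambda\langle g,b\rangle-\|b\|^2/2$, and on this event $\Psi(b)\le4\Lambda N$. Suppose that $S=\{i:|b_i|=1\}$ had size below $c_1N$. By concavity, $b$ would remain optimal after dropping the inactive cube constraints. The enlarged feasible set contains $A(\mathcal K'\cap W_S)$, so
$$\Psi(b)\ge\Lambda AaN-A^2\rho^2N/2>4\Lambda N,$$
a contradiction.

**The accepted vector is subgaussian.** The map $g\mapsto b$ is odd and $\Lambda$-Lipschitz. Gaussian concentration gives $\mathbb E\cosh\langle\theta,b\rangle\le e^{\Lambda^2\|\theta\|^2/2}$. Success is invariant under $g\mapsto-g$, so
$$\mathbb E[e^{\langle\theta,b\rangle}\mid\text{success}]\le1+2\big(e^{\Lambda^2\|\theta\|^2/2}-1\big)\le e^{\Lambda^2\|\theta\|^2}.\tag{3}$$

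**Iteration.** By the pairing, each round sets at least $c_1N/2$ weights to zero, and it at most doubles the others. The successive sizes $N_r>k$ thus decrease geometrically. Property 1 holds in every round.

The total change in operator norm is at most $C\sum_r\sqrt{d/N_r}\le C\sqrt{d/k}$. For $C_1$ large, this gives property 2 and the invariant.

Since $\sum_ip_i\|u_i\|^2\le2d$, every paired index has $p_i\|u_i\|^2\le4d/N$. Hence
$$\sum_{i\text{ paired}}(p_i\theta_i)^2\le\frac{4d}N\sum_ip_i\|Bu_i\|^2\le\frac{8d}N\|B\|_F^2.$$
By (3), the process
$$\exp\Big(\sum_i(p_i-1)\theta_i-8\Lambda^2d\|B\|_F^2\sum_{r\text{ completed}}1/N_r\Big)$$
is a supermartingale. As $\sum_r1/N_r\le C/k$, property 3 follows. ∎

### A.2 Proof of Lemma 4

**A resolvent expansion.** Let
$$\Omega=\{z\ne0:|\arg z|\ge\pi/6\}\cup\{|z|\ge3/2\}.$$
For $z\in\Omega$ and $\lambda\in[0,1]$ we have $|z-\lambda|\ge(|z|+\lambda)/5$. Put
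$$G_z=(|z|+H)^{1/2},\qquad J_z=H^{1/2}G_z^{-1},\qquad D_z=G_z^2(z-H)^{-1}.$$
Then $\|J_z\|\le1$ and $\|D_z\|\le5$. Since $z-H_p=G_z(D_z^{-1}-J_zEJ_z)G_z$ and $\|E\|\le1/10$,
$$G_z(z-H_p)^{-1}G_z=\sum_{j\ge0}(D_zJ_zEJ_z)^jD_z,\tag{4}$$
and this matrix has norm at most $10$.

**A contour.** Let $\Gamma_t$ be the boundary of
$$\{|z|<1/t\}\cup\{|z|<3/2,\ |\arg z|<\pi/6\}.$$
It lies in $\Omega\cap\{|z|\ge1/t\}$ and encloses the spectra of $H$ and $H_p$. On its inner arc $|1-z|^t\le e$, and elsewhere on it $|1-z|\le e^{-|z|/9}$. Therefore
$$\oint_{\Gamma_t}\big(|1-z|^t+|1-z|^{2t}\big)\frac{|dz|}{|z|}\le C.\tag{5}$$

**The subspace.** Let $\lambda_j=0.9^j$, and let $P_j$ be the spectral projection of $H$ onto $(\lambda_{j+1},\lambda_j]$. Choose $q=O(\log(1/\delta))$ with $\lambda_q\le\delta^2$, which also gives $2^{-q}\le\delta$. Set
$$V=\mathrm{span}\{H^lP_jv:0\le j,l<q\}.$$

Fix $z\in\Omega$. On the $j$-th interval, $|\lambda-\lambda_j|\le|z-\lambda_j|/2$. So the Taylor polynomial of $(z-\lambda)^{-1}$ of degree $q-1$ at $\lambda_j$ has error at most $5\delta/|z|$ there. For $\lambda\le\lambda_q$, we have $\sqrt\lambda/|z-\lambda|\le5\delta/|z|$. Hence
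$$(z-H)^{-1}v=y+y',\qquad\|H^{1/2}y'\|\le5\delta\|v\|/|z|,$$
with $y$ in the complexification of $V$.

By the resolvent identity, (2) and (4),
$$\big\|G_z[(z-H_p)^{-1}-(z-H)^{-1}]v\big\|=\big\|G_z(z-H_p)^{-1}H^{1/2}EH^{1/2}y'\big\|\le\frac{5\delta\|v\|}{|z|}.$$
On $\Gamma_t$ we have $H+I/t\preceq G_z^2$. Cauchy's formula for $(1-z)^t$, together with (1) and (5), finishes the proof. ∎

### A.3 Proof of Lemma 5

The function
$$f_t(z)=c_t(z)-\frac1{2(z+2/t)}=\frac1{tz(z+2/t)}+\frac1{2(2-z)}-\frac{(1-z)^{2t}}{z(2-z)}$$
is holomorphic on and inside $\Gamma_t$. On $\Gamma_t$ we have $|z+2/t|\ge|z|$ and $|2-z|\ge1/2$. With (5), this gives $\oint_{\Gamma_t}|f_t|\,|dz|\le C$. Thus
$$c_t(H_p)=\int(z-H_p)^{-1}\,\nu_t(dz),\qquad\nu_t=-\tfrac12\delta_{-2/t}+\tfrac1{2\pi i}f_t(z)\,dz\big|_{\Gamma_t}.$$
The complex measure $\nu_t$ has total variation at most $C$ and is supported in $\Omega\cap\{|z|\ge1/t\}$.

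For $\lambda\in(0,1]$, the inequality $(1-\lambda)^{2t}\le1/(1+2t\lambda)$ gives
$$c_t(\lambda)\ge\frac1{2(\lambda+1/t)}.\tag{6}$$
So $\|c_t(H)^{-1/2}G_z^{-1}\|\le\sqrt2$ on the support of $\nu_t$.

Insert (4) into the integral and multiply by $c_t(H)^{-1/2}$ on both sides. The term $j=0$ gives $I$. The terms $j\ge2$ have total norm at most $C\|E\|^2$.

Define $\mathcal L_t(E)$ to be the term $j=1$. It has the form $\int X_zEY_z\,\nu_t(dz)$ with $\|X_z\|,\|Y_z\|\le C$, so it is bounded in both norms. It is real and symmetric because it is the derivative at $E=0$ of a map with real symmetric values. ∎

### A.4 Proof of Lemma 6

Conditions (2) are $O(d\log^2(1/\delta))$ homogeneous linear constraints on $p-\mathbf 1$, so Lemma 3 applies. Fix $t\ge1$, and change variables so that $w_t\sim\mathcal N(0,I)$. By Lemmas 3–5 and (6), given $p$ the deleted run has law $\mathcal N(\mu,I+\Delta+Z)$, where
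$$\Delta=\mathcal L_t(E),\qquad\|\mu\|\le C\delta R,\qquad\|\Delta\|\le C\sqrt{d/k},\qquad\|Z\|\le Cd/k.$$
The last two norms are at most $1/4$. By the formula for the KL divergence of Gaussians and Pinsker's inequality, replacing this law by $\mathcal N(0,I+\Delta)$ costs at most
$$C(\|\mu\|+\|Z\|_F)\le C(\delta R+d^{3/2}/k)$$
in total variation.

It remains to compare the mixture $\mathbb E_p\,\mathcal N(0,I+\Delta)$ with $\mathcal N(0,I)$. Let $p'$ be an independent copy of $p$, with corresponding $E'$ and $\Delta'$. A Gaussian integral and the series for $\log\det$ give
$$1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-1/2}\le\mathbb E\exp\Big(\tfrac12\mathrm{tr}(\Delta\Delta')+d\|\Delta\|^2\|\Delta'\|^2\Big).$$
The second term in the exponent is at most $Cd^3/k^2$. Given $p'$, the first term equals $\sum_i(p_i-1)u_i^\top Bu_i$, where
$$B=\tfrac12\mathcal L_t^*\mathcal L_t(E'),\qquad\|B\|_F^2\le C\|E'\|_F^2\le Cd^2/k.$$
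Property 3 of Lemma 3 now gives $1+\chi^2\le\exp(Cd^3/k^2)$. Since $k\ge d^{3/2}$, the total variation distance is at most $\sqrt{\chi^2}\le Cd^{3/2}/k$. ∎

### A.5 Proof of Lemma 7

Embed the steps in continuous time. With $\mathsf B$ a Brownian motion independent of $p$, let
$$dY_u=h_{\lfloor u\rfloor}(p,X_{\lfloor u\rfloor})\,du+d\mathsf B_u,\qquad X_{t+1}=F(X_t)+s(Y_{t+1}-Y_t).$$
The path $X$ is a fixed function of $Y$, so it suffices to compare $Y$ with Brownian motion on $[0,T]$.

Let $\mathcal I$ be the mutual information between $p$ and $Y$. It is at most the average KL divergence of $\mathrm{Law}(Y\mid p)$ from Wiener measure. Girsanov's theorem therefore gives
$$\mathcal I\le\tfrac12\sum_{t<T}\mathbb E\|h_t(p,X_t)\|^2<\infty.$$

Integrating the hypothesis over $y\sim\mathcal N(0,I/2\beta)$ gives $\mathbb E_p\exp(\|h_t(p,w)\|^2/4\beta)\le2^{d/2}$ for every fixed $w$. Apply the Donsker–Varadhan inequality to the joint law of $(p,X_t)$ and the product of its marginals. This yields
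$$\mathbb E\|h_t(p,X_t)\|^2\le4\beta(\mathcal I+d/2).$$
Hence $\mathcal I\le2T\beta(\mathcal I+d/2)$, and so $\mathcal I\le2T\beta d$.

Let $\bar h_u$ be the conditional mean of the drift given $Y_{[0,u]}$. This conditioning fixes $X_{\lfloor u\rfloor}$. The Donsker–Varadhan inequality with $y=\bar h_u/\beta$ therefore gives
$$\|\bar h_u\|^2\le2\beta\,\mathrm{KL}\big(\mathrm{Law}(p\mid Y_{[0,u]})\,\big\|\,\mathrm{Law}(p)\big),$$
so $\mathbb E\|\bar h_u\|^2\le2\beta\mathcal I$. By the innovation theorem (Liptser and Shiryaev, 2001, Chapter 7), $Y_u-\int_0^u\bar h$ is a Brownian motion in the filtration of $Y$. Consequently,
$$\mathrm{KL}(\mathrm{Law}(Y)\,\|\,\text{Wiener})=\tfrac12\int_0^T\mathbb E\|\bar h_u\|^2\,du\le T\beta\mathcal I\le2d(T\beta)^2.$$
Pinsker's inequality finishes the proof. ∎

### A.6 Proof of Theorem 2

Write the original update as
$$w_{t+1}=F(w_t)+s\xi_t,\qquad F(w)=w-\sum_if_i(\langle a_i,w\rangle)\,a_i,$$
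where $f_i(u)=\sqrt{\gamma/2n}\,\phi_i'(u\sqrt{n/2\gamma})$ is nondecreasing and 1-Lipschitz. A weight $p_i>0$ preserves this form, with $a_i$ replaced by $\sqrt{p_i}\,a_i$ and $f_i(u)$ by $\sqrt{p_i}\,f_i(u/\sqrt{p_i})$.

**One halving.** Suppose that at most $2k$ points remain and that $\sum_ia_ia_i^\top\preceq2I$. Then $F$ is a unit gradient step on a convex 2-smooth function, so it is 1-Lipschitz. Thus $w_t$ is an $s\sqrt t$-Lipschitz function of the noise.

Draw an independent pilot run $(w'_t)$ on the current data, and put
$$\psi_{i,t}(w)=f_i(\langle a_i,w\rangle)-f_i(\langle a_i,w_t'\rangle),\qquad\rho^2=4s^2T\log(4k^2T).$$
Let $\mathcal G$ be the set of paths with $|\psi_{i,t}(w_t)|\le\rho\|a_i\|$ for all $i$ and all $t<T$. The variable $\psi_{i,t}(w_t)$ is a centered, $s\sqrt{2T}\|a_i\|$-Lipschitz function of the noise of both runs. By Gaussian concentration and a union bound, the current run leaves $\mathcal G$ with probability at most $1/k$, on average over the pilot.

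Condition on the pilot. Run Algorithm 1 with $u_i=a_i/\sqrt2$ and the $dT$ constraints
$$\sum_i(p_i-1)f_i(\langle a_i,w'_t\rangle)\,a_i=0,\qquad t<T.$$
The deleted update at time $t$ is then
$$w\mapsto F(w)-\sum_i(p_i-1)\psi_{i,t}(w)\,a_i+s\xi_t.$$

Define a modified run by clipping each $\psi_{i,t}$ to $[-\rho\|a_i\|,\rho\|a_i\|]$. Property 3 of Lemma 3, with $B=2(\rho/s)y^\top$, shows that its drift satisfies the hypothesis of Lemma 7 with
$$\beta=CdT\log(2kT)/k.$$
The modified and deleted runs give the same probability to every subset of $\mathcal G$. So the distance from the deleted run to the current run is at most the distance from the modified run to the current run, plus the probability that the current run leaves $\mathcal G$. Averaging over the pilot bounds it by
$$\sqrt d\,T\beta+1/k\le CT^2d^{3/2}\log(2kT)/k,\tag{7}$$
provided that $T\beta\le1/4$ and $k\ge C_1d(T+1)$.

**All halvings.** Let $k_0$ be the size in the theorem, with a large constant. Apply the step above with $k=2^jk_0$, for $j$ decreasing to $0$. Both provisos hold at every stage.

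The matrix $\sum_ia_ia_i^\top$ changes by at most $C\sum_j\sqrt{d/(2^jk_0)}\le1$ in total, so it stays below $2I$. By convexity of TV and the triangle inequality, the errors (7) add. Their sum is at most $CT^2d^{3/2}\log(2k_0T)/k_0\le\varepsilon$. ∎

## B Proofs for Section 5

In B.1 and B.2, the labels and $w_0$ are zero. Identify $\mathbb R^d$ with $\mathbf 1^\perp\subset\mathbb R^{d+1}$, and let $u_{ij}=(e_i-e_j)/\sqrt{d+1}$ for $i<j$. Then $\sum u_{ij}u_{ij}^\top=I$ on $\mathbf 1^\perp$. If $p$ has at most $k$ nonzero entries, then $U_p=\sum p_{ij}u_{ij}u_{ij}^\top$ is the Laplacian of a weighted graph with at most $k$ edges.

### B.1 Proof of Lemma 8

Take $a_{ij}=u_{ij}$, so that $H=I$ and $E=U_p-I$. Then $w_2/s\sim\mathcal N(0,I)$, while $w_2^p/s\sim\mathcal N(0,I+E^2)$ given $p$. We may assume that $4k\le d^2-1$.

Let $\tau=\mathrm{tr}\,U_p$. Cauchy–Schwarz, applied separately to the diagonal and off-diagonal entries, gives $\|U_p\|_F^2\ge\tau^2/(d+1)+\tau^2/2k$. Minimizing over $\tau$,
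$$\|E\|_F^2=\|U_p\|_F^2-2\tau+d\ge\frac{(d+1)^2}{2k+d+1}-1\ge\frac{d^2}{4(k+d)}.\tag{8}$$
This also holds for $k=0$.

Let $\alpha=\min\{\|E\|_F^2,\sqrt d\}$, and let $B\preceq E^2$ be the multiple of $E^2$ with trace $\alpha$. For a standard Gaussian $g$, the ratio $Z=g^\top Bg/\|g\|^2$ is independent of $\|g\|$. It satisfies $\mathbb EZ=\alpha/d$ and $\mathbb EZ^2\le3(\alpha/d)^2$. By the Paley–Zygmund inequality, $\Pr[Z\ge\alpha/2d]\ge1/12$.

If $Z\ge\alpha/2d$ and $d-\alpha/3<\|g\|^2\le d$, then $g^\top(I+E^2)g>d$. The $\chi^2_d$ density is at least $c/\sqrt d$ on this interval. So for every $p$,
$$\Pr\big[\|w_2\|^2\le s^2d\big]-\Pr\big[\|w_2^p\|^2\le s^2d\,\big|\,p\big]\ge c\alpha/\sqrt d.$$

The test does not depend on $p$. Averaging and using (8) gives $\varepsilon\ge c\min\{1,d^{3/2}/(k+d)\}$. For $\varepsilon_0$ small, this forces $k\ge cd^{3/2}/\varepsilon$. ∎

### B.2 Proof of Lemma 9

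Let $S$ consist of $\lfloor(d+1)/2\rfloor$ vertices. Let $\Pi$ and $\Pi'$ project onto the zero-sum vectors supported in $S$ and $S^c$ respectively. Take $H=(I+\Pi)/2$ and $a_{ij}=H^{1/2}u_{ij}$. Put
$$X=I-H,\qquad X_p=I-H_p,\qquad F=X_p^2-X^2.$$

The two covariances at time 2 are $s^2(I+X^2)$ and $s^2(I+X_p^2)$. Lemma 2 gives $\|F\|_F\le1/4$. Hence $\|X_p\|\le3/4$, and $\frac14I\preceq U_p\preceq\frac72I$ on $\mathbf 1^\perp$.

Since $X_p$ commutes with $X_p^2$,
$$X_pX^2-X^2X_p=FX_p-X_pF.$$
Multiply by $\Pi$ on the left and by $\Pi'$ on the right. We have $\Pi X^2=0$, $X^2\Pi'=\Pi'/4$, and $\Pi X_p\Pi'=-\Pi U_p\Pi'/\sqrt2$. It follows that $\|\Pi U_p\Pi'\|_F\le3$.

The $S\times S^c$ block of $U_p$ differs from $\Pi U_p\Pi'$ by two matrices of rank at most one, each of norm at most $7/2$. Its Frobenius norm is thus at most $10$. The absolute values of its entries sum to
$$\mathbf 1_S^\top U_p\mathbf 1_S\ge\frac{|S|\,|S^c|}{4(d+1)}\ge\frac d{16}.$$
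It has at most $k$ nonzero entries, so Cauchy–Schwarz gives $10\sqrt k\ge d/16$. ∎

### B.3 Proof of Lemma 10

We first build an instance in dimension $2M$.

**Step 1: a path that spans $M$ dimensions.** Let $\rho_j=\tanh(j/\sqrt M)$ for $1\le j\le M$, and put
$$H_0=\mathrm{diag}(1-\rho_j)\succeq e^{-2\sqrt M}I,\qquad r_t=M^{-1/2}(\rho_1^t,\dots,\rho_M^t).$$

For a unit vector $y$, the function $f(z)=\sum_jy_j/(1-\rho_jz)$ has squared norm $M\sum_{t\ge0}\langle y,r_t\rangle^2$ in the Hardy space of the disc. Let $\mathcal B_j$ be the Blaschke product with zeros $\rho_i$, $i\ne j$. It has norm 1, and $\langle\mathcal B_j,f\rangle=y_j\mathcal B_j(\rho_j)$. Moreover,
$$|\mathcal B_j(\rho_j)|=\prod_{i\ne j}\tanh\frac{|i-j|}{\sqrt M}\ge\exp\Big(2\sqrt M\int_0^\infty\log\tanh x\,dx\Big)=e^{-\pi^2\sqrt M/4}.$$
Choosing $j$ with $|y_j|\ge M^{-1/2}$ shows that $\sum_tr_tr_t^\top\succeq e^{-C\sqrt M}I$. Since $\|r_t\|\le\rho_M^t$, a bound of the same form holds for the sum over $t<T_0$, with $T_0\le e^{C\sqrt M}$.

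Choose $t_1,\dots,t_M<T_0$ to maximize $|\det(r_{t_1},\dots,r_{t_M})|$. By Cramer's rule, each $r_t$ with $t<T_0$ is a combination of these columns with coefficients in $[-1,1]$. Hence their smallest singular value satisfies
$$\sigma_{\min}(r_{t_1},\dots,r_{t_M})\ge e^{-C\sqrt M}.\tag{9}$$
For $J\subset\{1,\dots,M\}$ with $|J|=M/2$, let $V_J=H_0^{1/2}\,\mathrm{span}\{r_{t_j}:j\in J\}$, and let $P_J$ be the projection onto $V_J$.

**Step 2: a simplex in general position.** Let $u_0,\dots,u_M\in\mathbb R^M$ have Gram matrix $I-\mathbf 1\mathbf 1^\top/(M+1)$. Then $\sum_ju_j=0$ and $\sum_ju_ju_j^\top=I$. We claim that after a common rotation, for an absolute constant $c_0\in(0,1)$,
$$\Big\|P_J\sum_j\alpha_ju_j\Big\|\ge c_0\|\alpha\|\tag{10}$$
for all $J$ and all $\alpha$ with at most $M/4$ nonzero entries.

Such an $\alpha$ satisfies $\|\sum_j\alpha_ju_j\|^2\ge\frac34\|\alpha\|^2$. For a Haar rotation $O$ and a fixed unit vector $z$, the variable $\|P_JOz\|^2$ has law $\mathrm{Beta}(M/4,M/4)$. Therefore $\Pr[\|P_JOz\|\le2\tau]\le(4\tau)^{M/2}$.

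For each support of size $M/4$, take a $\tau$-net of the unit sphere in the corresponding span. A union bound over $J$, supports and net points gives failure probability at most
$$2^{2M+1}(3/\tau)^{M/4}(4\tau)^{M/2}.$$
This is below 1 for a small absolute $\tau$, which proves (10) with $c_0=\tau/2$.

**Step 3: the dataset.** Put $\kappa=(2M)^{-1/2}$. In $\mathbb R^M\oplus\mathbb R^M$, take
$$a_0=\big(H_0^{1/2}u_0,\ \kappa M^{-1/2}\mathbf 1\big),\qquad a_{jl}=\big(M^{-1/2}H_0^{1/2}u_j,\ \kappa e_l\big),\quad1\le j,l\le M.$$
Then $H=H_0\oplus\kappa^2(MI+\mathbf 1\mathbf 1^\top/M)$, whose eigenvalues lie in $[e^{-2\sqrt M},1]$.

Take $w_0=0$ and $v=(r_0,0)$, with labels fitted exactly by $v$. Equation (1) then holds for every $p$, and $(I-H)^tv=(r_t,0)$.

**Step 4: counting the surviving points.** Suppose that $\|m_t(p)-m_t\|\le\delta$ for $t\in\{t_j,t_j+1\}$ and all $j\in J$. Put $\bar p=\max\{1,\|p\|_\infty\}$, so that $\|I-H_p\|\le\bar p$. By (1),
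$$(H_p-H)(r_t,0)=\big(m_{t+1}(p)-m_{t+1}\big)-(I-H_p)\big(m_t(p)-m_t\big).$$
This vector has norm at most $2\bar p\delta$ for $t=t_j$ with $j\in J$.

Put $q_0=p_0$ and $q_j=\frac1M\sum_lp_{jl}$. For a unit vector $y\in V_J$, apply $H_p-H$ to $(H_0^{-1/2}y,0)$ and use (9). The two blocks of the result give, with $\eta=e^{C\sqrt M}\bar p\delta$,
$$\Big\|\sum_{j=0}^M(q_j-1)\langle u_j,y\rangle u_j\Big\|\le\eta,\tag{11}$$
$$\Big\|P_J\Big(p_0u_0+\sum_{j=1}^Mp_{jl}u_j\Big)\Big\|\le\eta\quad\text{for every }l.\tag{12}$$

First, take the inner product of the vector in (11) with $y=P_Ju_j/\|P_Ju_j\|$. By (10), this gives $c_0^2q_j\le1+\eta$, so $\bar p\le M(1+\eta)/c_0^2$. If $\delta\le e^{-C'\sqrt M}$ for a large absolute $C'$, it follows that $\eta\le c_0/4$.

Next, take its inner product with $u_0-u_1$. Since $y$ is arbitrary,
$$\|P_J((q_0-1)u_0-(q_1-1)u_1)\|\le\sqrt2\,\eta.$$
By (10), $p_0=q_0>1/2$.

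Finally, (10) and (12) force at least $M/4$ of the weights $p_{jl}$ to be nonzero for each $l$. So at least $M^2/4$ points survive.

**Step 5: direct sum.** Take $N=\lfloor d/2M\rfloor\ge d/4M$ orthogonal copies, padded with zero coordinates. Then $\|v\|^2=N$, and the copies evolve independently.

Under the hypothesis of the lemma, the squared errors at $M/2$ good pairs of times, summed over all copies, total at most $MN/Q^2$. So at least $N/2$ copies have error at most $\sqrt{2M}/Q$ at all these times. For $C_2$ large, Step 4 applies to each of them, and at least $NM^2/8\ge dM/32$ points survive. Rescaling the labels gives any value of $\|v\|$. ∎

### B.4 Proofs of Theorems 1 and 3

**Theorem 1, upper bounds.** Apply Carathéodory's theorem for cones to the pairs $(x_ix_i^\top,y_ix_i)$. It gives a deterministic $p$ of size at most $d(d+3)/2$ with $\nabla L(\cdot\,;p)=\nabla L(\cdot\,;\mathbf 1)$.

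Lemma 6 with $\delta=c\varepsilon/(2+R)$ gives the other bound, since $\log^2(1/\delta)\le C(\log^2(2+R)+1/\varepsilon)$.

**Theorem 1, lower bounds.** Take $\varepsilon_0\le1/500$. Given Lemmas 8 and 9, it remains to show that $K\ge c\min\{d^2,d\log^2(2+R)\}$. If $d<16$ or $\log^2(2+R)\le C\sqrt d$, this follows from Lemma 8.

Otherwise, for $C$ large, we have $R\ge16d$. We can then choose $M\ge c\min\{d,\log^2(2+R)\}$ in Lemma 10 with $Q^3\le R$. Take $\|v\|=Rs$, and put
$$r=4s\sqrt{dQ}\le\|v\|/Q.$$

Let $t\le Q$. Since $\mathbb E\|w_t-m_t\|^2\le s^2dt$, the original iterate lies within $r$ of $m_t$ with probability at least $15/16$. If $\|m_t(p)-m_t\|>r$, symmetry shows that the deleted iterate does so with conditional probability at most $1/2$. So any $\frac1{16}$-perfect rule satisfies
$$\Pr_p\big[\|m_t(p)-m_t\|>r\big]\le1/4.$$
In expectation, the error is therefore at most $r$ at both $t_j$ and $t_j+1$ for at least $M/2$ values of $j$. Some realization of $p$ meets the hypothesis of Lemma 10, and $k\ge dM/32$. ∎

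**Theorem 3.** The requirement is that $\|H^{1/2}(m_t(p)-m_t)\|\le\delta\|v\|$ for all $t$. The upper bound follows from Carathéodory's theorem and from Lemmas 3 and 4, applied with $c\delta$ in place of $\delta$.

For the lower bound, take the largest $M$ allowed in Lemma 10 with $(C_2+1)\sqrt M\le\log(1/\delta)$. The error lies in the range of $H$, so
$$\|m_t(p)-m_t\|\le e^{\sqrt M}\delta\|v\|\le\|v\|/Q.$$
Thus $k\ge dM/32\ge cd\min\{d,\log^2(1/\delta)\}$.

If no such $M$ exists, then $\min\{d,\log^2(1/\delta)\}\le C$, and it suffices to show that $k\ge cd$. Take $a_i=e_i$ for $i\le d$ and $v=\mathbf 1/\sqrt d$. Each deleted point contributes $1/d$ to the squared error at $t=1$, so $k\ge3d/4$. ∎
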